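\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{challenge}{Challenge}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ER}{\mathbb{G}(n,1/2)}
\newcommand{\SC}{\mathsf{SC}}
\newcommand{\nv}{\mathsf{v}}
\newcommand{\nee}{\mathsf{e}}
\newcommand{\nc}{\mathsf{c}}
\newcommand{\CD}{\mathcal{C}_D}
\newcommand{\TD}{\mathcal{T}_D}
\newcommand{\YD}{\mathcal{Y}_D}
\newcommand{\PD}{\mathcal{P}_D}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\bi}{\mathbf{i}}
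\newcommand{\bj}{\mathbf{j}}

\title{Quasirandomness of Fixed Graphs\\ at the Scale of Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By the theorem of Chung, Graham and Wilson, a graph with the edge and 4-cycle counts of $\ER$ has all of its small subgraph counts, up to errors much larger than their random fluctuations. Bangachev and Bresler asked what survives for an arbitrary fixed $n$-vertex graph when signed subgraph counts are measured against these fluctuations. We answer this for subgraphs of constant size. The critical scale is $\sqrt n$ standard deviations.

Our main theorem determines all finite limits of the vector of connected signed counts with at most $D$ edges, measured in this unit. After an explicit polynomial change of coordinates, the limits form a convex semialgebraic set, cut out by moment inequalities at a single vertex. Asymptotic polynomial inequalities between signed counts are therefore decidable at this scale. The random graph is an interior point of the set. Hence any deviations of $o(\sqrt n)$ standard deviations can be prescribed simultaneously, to within $o(1)$, and each of these counts is the only one that detects some sequence of fixed graphs. For 2-connected $H$ on $v$ vertices, the largest deviation compatible with typical counts of all other connected graphs with at most twice as many edges is $(1+o(1))\sqrt{n/v}$ standard deviations.

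We also prove an equivalence theorem at this scale. All connected signed counts are within $n^{1/2+o(1)}$ standard deviations of zero if and only if all rooted counts have square-root cancellation, if and only if graph matrices obey the norm bounds of $\ER$, in both cases up to factors $n^{o(1)}$.
\end{abstract}

\noindent\textbf{Keywords:} Quasirandom Graphs, Signed Subgraph Counts, Graph Limits, Graph Matrices.

\tableofcontents

\section{Introduction}
\subsection{Background}

\paragraph{Quasirandomness.}
Chung, Graham and Wilson \cite{CGW} proved that many ways of resembling $\ER$ are equivalent. Among them are having the right numbers of all small subgraphs, having the right codegrees, and having the right density together with a small second eigenvalue. Two counts, of edges and of 4-cycles, already imply the rest. For a subgraph on $v$ vertices, ``the right number'' allows an error of $o(n^v)$.

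\paragraph{Hypothesis Testing.}
A statistical test notices much smaller errors. The signed count of a $v$-vertex graph has standard deviation $\Theta(n^{v/2})$ under $\ER$, which is what makes signed counts good tests \cite{BDER}. One would like to know whether a short list of them controls the others at this precision too. Yu, Zadik and Zhang \cite{YZZ} showed that stars suffice for planted subgraphs. Bangachev and Bresler \cite{BB} recognized this as a quasirandomness statement, and proved that stars and 4-cycles suffice for several families of stochastic block models. See also \cite{Gr} for tests derived from classical quasirandomness.

\paragraph{Fixed Graphs.}
These theorems assume a model for the alternative, whereas \cite{CGW} applies to every graph. For a graph $G$, let $\Pi_G$ be the law of a uniformly random relabeling of $G$. Let $\Phi_G(H)$ be the Fourier coefficient of $\Pi_G$ indexed by $H$, and put $\Psi_G(H)=|\Phi_G(H)|^{1/|V(H)|}$. The signed count of $H$ distinguishes $\Pi_G$ from $\ER$, in the mean-versus-variance sense, exactly when $\Psi_G(H)=\omega(n^{-1/2})$.

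\begin{problem}[{\cite[Problem 1 and Section 5]{BB}}]\label{prob}
Among constant-size graphs $H$ without isolated vertices, which can approximately maximize $\Psi_G(H)$ when $G$ is an arbitrary graph?
\end{problem}

We solve this problem by answering a broader one.
\begin{quote}\centering
\emph{What are all the relations among the signed counts of a nearly random graph?}
\end{quote}
Below $\sqrt n$ standard deviations, the connected counts satisfy no relations, up to errors of $o(1)$ standard deviations. At $\sqrt n$ standard deviations relations appear, and we find all of them. Throughout, the null is $\ER$ and the counted graphs have constant size. Our results concern fixed graphs and do not address the conjecture of \cite{BB} on stochastic block models.

\subsection{Signed Counts, Motif Models, and Moments}\label{sec:defs}

\paragraph{Signed Counts.}
Write $\nv(K),\nee(K),\nc(K)$ for the numbers of vertices, edges and components of a graph $K$. Let $\CD$ be the set of isomorphism types of connected graphs with between $1$ and $D$ edges. For $G$ on $[n]$, let $A_{ij}=1$ on edges and $A_{ij}=-1$ on non-edges. Put $A_b=\prod_{e\in b}A_e$ for a set $b$ of pairs. Define
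\[
\SC_K(G)=\sum_{\phi:V(K)\hookrightarrow[n]}A_{\phi(E(K))},\qquad
z_K(G)=\frac{\SC_K(G)}{n^{\nv(K)/2}},\qquad
y_K(G)=\frac{\SC_K(G)}{n^{(\nv(K)+\nc(K))/2}}.
\]
We count labeled copies, so $\SC_K$ is $|\Aut(K)|$ times the count in \cite{BB}, and $\Phi_G(K)$ is the average of its terms. If $K$ has no isolated vertices, then $\Psi_G(K)\asymp n^{-1/2}|z_K|^{1/\nv(K)}$, and $z_K$ has mean $0$ and variance $(1+o(1))|\Aut(K)|$ under $\ER$. For connected $H$ we have $y_H=z_H/\sqrt n$. Our main object is
\[
\YD=\Big\{\lim_{j\to\infty}\big(y_H(G_j)\big)_{H\in\CD}\ :\ \nv(G_j)\to\infty\Big\}\subseteq\R^{\CD}.
\]

\paragraph{Motif Models.}
A \emph{motif} is a single edge or a 2-connected graph. The \emph{motifs of $H$} are its maximal subgraphs that are motifs. (The usual name is ``blocks'', which we avoid because of block models.) The motifs $B$ of a connected graph $H$ can be ordered so that each meets the union of the earlier ones in one vertex. Thus $\sum_B(\nv(B)-1)=\nv(H)-1$.

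\begin{definition}
A \emph{motif model} $\tau$ consists of a finite probability space $\Omega$ of labels and, for each motif $B\in\CD$, an $\Aut(B)$-invariant function $\tau_B:\Omega^{V(B)}\to\R$. With independent labels $\omega_u$, its densities are
\[
t(H,\tau)=\E\prod_{B\text{ a motif of }H}\tau_B\big((\omega_u)_{u\in V(B)}\big),\qquad t(\tau)=\big(t(H,\tau)\big)_{H\in\CD}.
\]
\end{definition}

A stochastic block model has one interaction matrix. A motif model has unrelated interaction tensors for edges, triangles, 4-cycles, and so on.

\paragraph{Moments at a Vertex.}
A \emph{branch} is a rooted connected graph that remains nonempty and connected when its root is deleted. Introduce a variable $x_\alpha$ of degree $\nee(\alpha)$ for each branch $\alpha$, and let $\PD$ be the space of real polynomials of degree at most $D$. Gluing branches at their roots is a bijection between monomials $x^\gamma$ and rooted connected graphs $\gamma$. A vector $t\in\R^{\CD}$ defines a linear functional on $\PD$ by $L_t(1)=1$ and $L_t(x^\gamma)=t_\gamma$, where $t_\gamma$ ignores the root. Set
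\[
\TD=\big\{t\in\R^{\CD}\ :\ L_t(q)\ge0\text{ for every everywhere non-negative }q\in\PD\big\}.
\]
This set is closed, convex and semialgebraic.

\paragraph{A Change of Coordinates.}
Let $H$ be connected. A partition $P$ of $V(H)$ is \emph{admissible} if no class contains two vertices of the same motif. Its \emph{odd graph} $K_P$ has the classes as vertices, two classes being adjacent when an odd number of edges of $H$ join them. Call $P$ \emph{tight} if it is admissible and $\nv(K_P)+\nc(K_P)=\nv(H)+1$. Define
\[
\Lambda_H(y)=\sum_{P\text{ tight}}\ \prod_{C\text{ a component of }K_P}y_C,
\]
where a single vertex contributes $1$. For example, $\Lambda_B(y)=y_B$ for a motif, and $\Lambda_{\mathsf{Star}_2}(y)=y_{\mathsf{Star}_2}+1$ for the wedge. In general, $\Lambda_H(y)-y_H$ involves only graphs with fewer vertices than $H$. So $\Lambda:\R^{\CD}\to\R^{\CD}$ is a polynomial bijection with a polynomial inverse.

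\subsection{Our Results}
\subsubsection{All Relations Among Signed Counts}

\begin{theorem}[The Limit Region]\label{thm:main}
For every fixed $D\ge1$:
\begin{enumerate}
\item $\YD=\Lambda^{-1}(\TD)$, and $\TD$ is the closure of $\{t(\tau):\tau\text{ a motif model}\}$.
\item The origin is an interior point of $\YD$.
\item Let $\mathcal K$ be a compact subset of the interior of $\YD$. For all large $n$ and all $a\in\mathcal K$, some $n$-vertex graph $G$ has $z_H(G)=a_H\sqrt n+O_{D,\mathcal K}(n^{-1/5})$ for every $H\in\CD$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
For every fixed $D\ge1$:
\begin{enumerate}
\item There is $\epsilon>0$ such that, for all large $n$, every vector in $[-\epsilon\sqrt n,\epsilon\sqrt n]^{\CD}$ is within $O_D(n^{-1/5})$ of $(z_H(G))_{H\in\CD}$ for some $n$-vertex graph $G$.
\item For any reals $a_B$ indexed by the motifs in $\CD$, some graph sequence has $y_B\to a_B$ for all these $B$.
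\item There is an algorithm that takes $D$ and a rational polynomial $f$ on $\R^{\CD}$, and decides whether $f(y(G_n))\ge-o(1)$ for every sequence of graphs of growing order with $y(G_n)\in\R^{\CD}$ bounded.
\end{enumerate}
\end{corollary}

\subsubsection{Approximate Maximizers and Comparison Inequalities}

The next theorem solves Problem~\ref{prob}. Let $2K_2$ denote two disjoint edges.

\begin{theorem}[Approximate Maximizers]\label{thm:max}
Fix $D\ge2$. Let $K$ range over graphs with at most $D$ edges and no isolated vertices, and let $G$ have $n\ge2D$ vertices.
\begin{enumerate}
\item For all $G$ and $K$, $\ \Psi_G(K)\lesssim_D\max\{\Psi_G(H):H\in\CD\cup\{2K_2\}\}$.
\item For each $H\in\CD$ there are graphs $G_n$ with $\Psi_{G_n}(H)\asymp n^{-\frac12+\frac1{2\nv(H)}}$ and $\Psi_{G_n}(K)=o(n^{-1/2})$ for all connected $K\neq H$. Moreover, $\Psi_{G_n}(K)=o(\Psi_{G_n}(H))$ unless every component of $K$ is a copy of $H$.
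\item If $H$ is connected and $2\le 2\nee(H)\le D$, then every $G$ satisfies
\[
\Psi_G(H)\lesssim_D\Big(\max\Big\{n^{-1/2},\ \max_{C\in\CD\setminus\{H\}}\Psi_G(C)\Big\}\Big)^{1-\frac1{\nv(H)}}.
\]
\end{enumerate}
\end{theorem}

So a sufficient list of tests needs a separate entry for each connected graph. Part 3 shows that the margin in part 2 is optimal once $D\ge2\nee(H)$. For motifs we also find the constant.

\begin{theorem}[Sharp Threshold]\label{thm:sharp}
Let $B$ be a motif. Consider the $n$-vertex graphs in which the signed count of every other connected graph with at most $2\nee(B)$ edges is within one null standard deviation of zero. The maximum of $\SC_B$ over these graphs is $(1+o(1))\sqrt{n/\nv(B)}$ null standard deviations, and so is the maximum of $-\SC_B$.
\end{theorem}

\subsubsection{An Equivalence Theorem}

For $R\subseteq V(F)$ and an injection $\bi:R\to[n]$, the \emph{rooted count} $\SC_F(\bi;G)$ is the part of $\SC_F(G)$ in which $\phi$ extends $\bi$. For $U,W\subseteq V(F)$, the \emph{graph matrix} $\mathsf M_{F,U,W}(G)$ has rows and columns indexed by injections $\bi:U\to[n]$ and $\bj:W\to[n]$. Its entry is the part of $\SC_F(G)$ in which $\phi$ extends both. Let $s(F,U,W)$ be the largest number of vertex-disjoint paths from $U$ to $W$, allowing one-vertex paths.

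\begin{theorem}[Quasirandomness at the Statistical Scale]\label{thm:equiv}
For a sequence of $n$-vertex graphs $G_n$, the following are equivalent. The $o(1)$ terms may depend on the fixed graph being counted.
\begin{enumerate}
\item[P1)] For every connected $H$, $\ |z_H(G_n)|\le n^{1/2+o(1)}$.
\item[P2)] For every $\epsilon>0$, all but finitely many connected $H$ satisfy $\Psi_{G_n}(H)=O_H(n^{-1/2+\epsilon})$.
\item[P3)] Whenever $R$ meets every component of $F$, $\ \max_\bi|\SC_F(\bi;G_n)|\le n^{(\nv(F)-|R|)/2+o(1)}$.
\item[P4)] Whenever $U\cup W$ meets every component of $F$, $\ \|\mathsf M_{F,U,W}(G_n)\|_{\mathrm{op}}\le n^{(\nv(F)-s(F,U,W))/2+o(1)}$.
\end{enumerate}
\end{theorem}

\subsection{Implications and Interpretations}

\paragraph{Why No Short List Exists.}
The classical theorem holds because $\ER$ is extremal: it minimizes the 4-cycle density at its edge density. In $\YD$ the random graph is an interior point, so no inequality is tight there. The short lists of \cite{YZZ,BB} thus reflect the structure of their alternatives. Even the sign of the 4-cycle coefficient, which is non-negative in every stochastic block model, is unconstrained here.

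\paragraph{A Decidable Limit Theory.}
Motif models play the role that graphons play at the macroscopic scale \cite{LS}. There, inequalities between subgraph densities are undecidable, for graphs \cite{HN} and for signed kernels \cite{BRW}. Here, every constraint comes from averaging a non-negative polynomial of rooted counts over the root.

\paragraph{A Deterministic Criterion for Graph Matrices.}
For $\ER$, the bounds in P4 are due to Ahn, Medarametla and Potechin \cite{AMP}; see \cite{XFQT} for the logarithmic factors. Such bounds are a basic tool for sum-of-squares lower bounds \cite{BHKKMP}, and Kunisky and Yu \cite{KY} studied which of them persist for Paley graphs. Theorem~\ref{thm:equiv} identifies the graph sequences for which all of them hold.

\subsection{Prior Techniques and Barriers}

\paragraph{Limit Theorems.}
Under $\ER$ the variables $z_H$, $H\in\CD$, converge to independent Gaussians \cite{JN,Ja}. Sah and Sawhney \cite{SS} proved local limit theorems, and Kaur and R\"ollin \cite{KR} treated graphon models. The central limit theorem already gives Corollary~\ref{cor:main}(1) for bounded targets with error $o(1)$, and hence a form of Theorem~\ref{thm:max}(2) with an unspecified, slowly growing margin. Erd\H os, Lov\'asz and Spencer \cite{ELS} showed that connected densities are independent macroscopically, but the point $\ER$ lies on the boundary of their region. Neither result reaches $\sqrt n$ standard deviations.

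\begin{challenge}\label{ch1}
To reach all of $\YD$ we must control the rooted counts at all $n$ vertices. Planting a signal is not enough, since the natural fluctuations must also be removed.
\end{challenge}

\paragraph{The Trace Method.}
For a random graph, a term containing an edge of odd multiplicity has mean zero. This is the starting point of \cite{AMP}, and of the tree-like expansions for traffics \cite{Ma} and iterative algorithms \cite{JP}, to which $\Lambda$ is related.

\begin{challenge}\label{ch2}
For a fixed graph no term vanishes, and each component of its odd graph may exceed its typical size by a factor $\sqrt n$.
\end{challenge}

\subsection{Our Key Ideas}

\paragraph{Main Idea 1: Motifs Respond Linearly.}
Perturb a random sign matrix by symmetric low-degree polynomials of itself, of size $n^{-1/2}$ per entry. Nonlinear effects on a count survive only across cut vertices, so the rooted count of a motif responds linearly. One explicit gradient step then cancels the fluctuations of all rooted motif counts and replaces them by prescribed values. This resolves Challenge~\ref{ch1}.

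\paragraph{Main Idea 2: Counting Components.}
We give an odd graph the weight $n^{(\nv+\nc)/2}$. A single inequality (Lemma~\ref{lem:glue}) shows that each new component is paid for by an identification of vertices. This resolves Challenge~\ref{ch2}, and yields both $\Lambda$ and the graph matrix bounds.

\section{Preliminaries}
\subsection{Notation}

Graphs are simple and may have isolated vertices. For graphs $K,F$ on possibly overlapping vertex sets, $K\triangle F$ has vertex set $V(K)\cup V(F)$ and edge set $E(K)\triangle E(F)$. We also evaluate $\SC_F$ on real symmetric matrices, by the same multilinear formula. Constants in $O(\cdot)$ and $\lesssim$ may depend on fixed parameters, such as $D$ and the graphs being counted, but not on $n$ or $G$.

\subsection{Low Degree Polynomials}

For a polynomial $f$ of degree at most $d$ in independent uniform signs, hypercontractivity \cite[Theorems 9.21 and 9.22]{OD} gives
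\begin{equation}\label{eq:hyper}
\|f\|_p\le(p-1)^{d/2}\|f\|_2\quad(p\ge2),\qquad \|f\|_2\le e^d\|f\|_1.
\end{equation}
By H\"older's inequality, $\|f_1\cdots f_j\|_2\lesssim\|f_1\|_2\cdots\|f_j\|_2$ for boundedly many factors of bounded degree. Polynomials in signs are always reduced to multilinear form.

\subsection{Simple Facts About Signed Counts of Fixed Graphs}

\begin{lemma}[Gluing]\label{lem:glue}
Write $\nc_U(K)$ for the number of components of $K$ that avoid $U$. Let $U\subseteq V(K)\cap V(F)$ and $W\subseteq V(F)$, and suppose that $U\cup W$ meets every component of $F$. Then $K'=K\triangle F$ satisfies
\[
\nv(K')+\nc_W(K')\le\nv(K)+\nc_U(K)+\nv(F)-s(F,U,W).
\]
In particular, if $F$ is connected and shares a vertex with $K$, then
\begin{equation}\label{eq:glue}
\nv(K')+\nc(K')\le\nv(K)+\nc(K)+\nv(F)-1.
\end{equation}
\end{lemma}
\begin{proof}
Let $S=V(K)\cap V(F)$ and $s=s(F,U,W)$. Then $\nv(K')=\nv(K)+\nv(F)-|S|$. A component of $K'$ avoiding $S$ is a component of $K$ or of $F$ that avoids $U$. In the second case it meets $W$. So at most $\nc_U(K)$ components of $K'$ avoid both $S$ and $W$.

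On each of the $s$ disjoint paths from $U$ to $W$, take the last vertex in $S$. Every later edge has an endpoint outside $V(K)$, so it survives in $K'$. Thus $s$ vertices of $S$ are joined to $W$ in $K'$, and at most $|S|-s$ components meet $S$ and avoid $W$. This proves the first bound. For \eqref{eq:glue}, let $U=W$ be one shared vertex.
\end{proof}

Every graph $G$ defines a motif model $\tau^G$ on the uniform space $[n]$. Namely, $\tau^G_B(\phi)=n^{(\nv(B)-1)/2}A_{\phi(E(B))}$ for injective $\phi$, and $\tau_B^G(\phi)=0$ otherwise. Put $m_H(G)=t(H,\tau^G)$. Grouping maps by their fibers and using $A_e^2=1$,
\begin{equation}\label{eq:m}
m_H(G)=n^{-\frac{\nv(H)+1}2}\sum_{\substack{\phi:V(H)\to[n]\\ \text{injective on each motif}}}A_{\phi(E(H))}
=n^{-\frac{\nv(H)+1}2}\sum_{P\text{ admissible}}\SC_{K_P}(G).
\end{equation}
In the middle expression, repeated pairs are counted with multiplicity. Starting from one vertex and adding the motifs of $H$ in order, \eqref{eq:glue} gives
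\begin{equation}\label{eq:adm}
\nv(K_P)+\nc(K_P)\le\nv(H)+1\qquad\text{for every admissible }P.
\end{equation}

\begin{lemma}\label{lem:expand}
Suppose that $\rho\ge1$ and $|y_C(G)|\le\rho^{\nv(C)-1}$ for all $C\in\CD$. Let $H\in\CD$ have $v$ vertices. With constants independent of $\rho$:
\begin{enumerate}
\item If $\nee(K)\le D$, then $y_K=\prod_Cy_C+O(\rho^{\nv(K)-\nc(K)}/n)$, where $C$ runs over the components of $K$.
\item $m_H=\Lambda_H(y)+O(\rho^{v-1}/\sqrt n)$ and $m_H=y_H+O(\rho^{v-2})$.
\item Let $H^{(k)}$ consist of $k$ copies of $H$ glued at copies of one vertex. If $k$ is even and $k\nee(H)\le D$, then $y_{H^{(k)}}\ge y_H^k-O(\rho^{k(v-1)-1})$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Induct on $\nv(K)$. If $K=K_0\sqcup F$ with $F$ connected, then
\begin{equation}\label{eq:product}
\SC_{K_0}\SC_F=\SC_K+\sum_{K'}\SC_{K'},
\end{equation}
where $K'=K_0\triangle F$ ranges over the ways to identify a nonempty set of vertices of $F$ with distinct vertices of $K_0$. By \eqref{eq:glue}, $\nv(K')+\nc(K')\le\nv(K)+\nc(K)-2$. Hence $|y_K-y_{K_0}y_F|\le n^{-1}\sum_{K'}|y_{K'}|$. The size $\nv-\nc$ of a spanning forest is monotone and subadditive in the edge set, so it is no larger for $K'$ than for $K$. Since $K'$ has fewer vertices and no more edges, the induction applies.

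2. Insert part 1 into \eqref{eq:m} and use \eqref{eq:adm}. Partitions that are not tight carry a factor of at most $n^{-1/2}$, which gives the first estimate. Every partition other than the one into singletons has $\nv(K_P)-\nc(K_P)\le v-2$, which gives the second.

3. Conditioning on the label of the common vertex, Jensen's inequality gives $m_{H^{(k)}}\ge m_H^k$. Apply the second estimate of part 2 to both sides.
\end{proof}

\section{Proofs of Main Results}
\subsection{The Moment Region}

For a rooted connected graph $\gamma$, let $t_\omega(\gamma,\tau)$ be its density conditioned on the root having label $\omega$. This is multiplicative over branches, so
\begin{equation}\label{eq:L}
L_{t(\tau)}(q)=\E_\omega\, q\big((t_\omega(\alpha,\tau))_\alpha\big).
\end{equation}
In particular $t(\tau)\in\TD$. Call $t$ \emph{strictly positive} if $L_t(q)>0$ for every nonzero non-negative $q\in\PD$.

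\begin{lemma}\label{lem:interior}
The point $\Lambda(0)$ is strictly positive. The strictly positive points form the interior of $\TD$ and are dense in $\TD$.
\end{lemma}
\begin{proof}
Let $G\sim\ER$. Only edgeless odd graphs contribute to the mean of \eqref{eq:m}, so $\E m_H(G)\to\Lambda_H(0)$. Fix a nonconstant non-negative $q\in\PD$, and let $f=q((t_1(\alpha,\tau^G))_\alpha)$ be its value at vertex $1$. This is a non-negative polynomial of degree at most $D$ in $A$. By \eqref{eq:L} and symmetry, $\|f\|_1\to L_{\Lambda(0)}(q)$. By \eqref{eq:hyper} it suffices to show that $\|f\|_2\gtrsim1$.

Choose a monomial $x^\gamma$ of $q$ with the most edges and, subject to that, the most vertices. Let $h$ be a copy of $\gamma$ in $[n]$ rooted at $1$. Suppose that a map from another or the same monomial $\gamma'$ of $q$ contributes to the coefficient of $A_h$ in $f$. By maximality, it is bijective on edges and then on vertices, so it is a rooted isomorphism. The coefficient of $A_h$ therefore has order $n^{-(\nv(\gamma)-1)/2}$. There are $\Theta(n^{\nv(\gamma)-1})$ copies $h$, and Parseval's identity gives $\|f\|_2\gtrsim1$.

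Strict positivity is an open condition, since the non-negative polynomials of unit norm in $\PD$ form a compact set. For $t\in\TD$ and $0<\epsilon\le1$, the point $(1-\epsilon)t+\epsilon\Lambda(0)$ is strictly positive. Such points are dense in $\TD$ and include every interior point.
\end{proof}

\begin{proposition}\label{prop:model}
Every strictly positive $t$ equals $t(\tau)$ for some motif model $\tau$.
\end{proposition}
\begin{proof}
\textbf{Step 1: The labels.} This step is standard for truncated moment problems; see \cite{FN}. A strictly positive functional $L$ on $\PD$ lies in the convex cone generated by point evaluations. Otherwise a separating hyperplane would give a nonzero $q\ge0$ with $L(q)\le0$. Choose a finite set on which no nonzero member of $\PD$ vanishes. Subtract a small multiple of the sum of its evaluations from $L_t$, and apply the preceding fact. We obtain a finite probability space $\Omega$ of points, all of positive mass, such that $L_t(q)=\E q(\omega)$ on $\PD$. The restrictions $f_\gamma$ of the monomials $x^\gamma\in\PD$ to $\Omega$ are linearly independent. Extend them to a basis of $\R^\Omega$.

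\textbf{Step 2: The tensors.} For a motif $B$ and a tuple $g=(g_u)_{u\in V(B)}$ of basis elements, define $T_B(g)$ as follows.
\begin{enumerate}
\item[(i)] Suppose $g_u=f_{\gamma_u}$ for all $u$, and attaching each $\gamma_u$ to $B$ at $u$ gives a graph $H$ with at most $D$ edges. Set $T_B(g)=t_H$.
\item[(ii)] Suppose $g_u=f_{\gamma_u}$ for all $u\ne r$, and attaching these to $B$ gives a branch $\alpha$ rooted at $r$ with at most $D/2$ edges. Set $T_B(g)=\E[g_rf_\alpha]$.
\item[(iii)] Otherwise set $T_B(g)=0$.
\end{enumerate}
If (i) and (ii) both apply, they agree, since $\E[f_{\gamma_r}f_\alpha]=L_t(x^{\gamma_r}x_\alpha)=t_H$. If (ii) applies at two roots $r\ne r'$, then all $g_u$ are monomials and $\nee(H)=\nee(\alpha)+\nee(\gamma_r)\le\nee(\alpha)+\nee(\alpha')\le D$, so (i) applies. Hence $T_B$ is well defined. It is $\Aut(B)$-invariant, and so is the unique $\tau_B$ with $\E[\tau_B(\omega)\prod_ug_u(\omega_u)]=T_B(g)$ for all $g$.

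\textbf{Step 3: The densities.} In (ii), $g_r$ ranges over a basis. Induction on $\nee(\alpha)$ therefore gives $t_\omega(\alpha,\tau)=f_\alpha(\omega)$ for every branch with at most $D/2$ edges.

Let $H\in\CD$. For any motif $B$ of $H$, we may view $H$ as $B$ with a rooted graph $\gamma_u$ attached at each vertex $u$. Choose $B$ to minimize the number of edges in the largest branch $\alpha$ of any $\gamma_u$. Suppose that $\nee(\alpha)>D/2$, and replace $B$ by the motif of $\alpha$ containing its root. Each attached branch now lies strictly inside $\alpha$ or is edge-disjoint from $\alpha$. Either way it is smaller than $\alpha$, a contradiction. So all attached branches have at most $D/2$ edges, and $t_\omega(\gamma_u,\tau)=f_{\gamma_u}(\omega)$ for all $u$. By (i), $t(H,\tau)=t_H$.
\end{proof}

\subsection{Perturbing a Random Graph}

Fix $k$ and a coloring $\chi:[n]\to[k]$ with classes of size $n/k+O(1)$. Let $A$ be the sign matrix of $\ER$. A \emph{perturbation} is a family of bounded-degree polynomials $\Delta_e$ in $A$, indexed by pairs $e\subseteq[n]$, with two properties. First, $\|\Delta_e\|_2\lesssim n^{-1/2}$. Second, $\Delta_e$ is invariant under color-preserving permutations of $[n]$ that fix both ends of $e$.

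Given a set $V\supseteq e$ of bounded size, write $\Delta_e=\sum_{e\subseteq S\subseteq V}\Delta_e^S$. Here $\Delta_e^S$ collects the monomials $A_h$ with $e\cup(V(h)\cap V)=S$. A uniformly random symmetry moves a given $V(h)$ over $S\setminus e$ with probability $O(n^{-(|S|-2)})$. By invariance and Parseval's identity,
\begin{equation}\label{eq:influence}
\|\Delta_e^S\|_2\lesssim n^{-(|S|-1)/2}.
\end{equation}

\begin{lemma}[Linear Response]\label{lem:response}
Let $F=(V,E)$ be a fixed graph, let $R\subseteq V$ meet every component, and let $J\subseteq E$. For a deterministic set $\mathcal I$ of injections $V\to[n]$ that agree on $R$, put
\[
Z=\sum_{\phi\in\mathcal I}g_\phi,\qquad g_\phi=A_{\phi(E\setminus J)}\prod_{e\in J}\Delta_{\phi(e)}.
\]
\begin{enumerate}
\item $\|Z\|_2\lesssim n^{(|V|-|R|)/2}$.
\item Suppose that $F$ is a motif and $R=\{r\}$. If $|J|\ge2$, then $\|Z\|_2\lesssim n^{(|V|-2)/2}$. If $|J|=1$, the same bound holds for $Z-\sum_{\phi}\mathsf P_\phi g_\phi$, where $\mathsf P_\phi$ keeps the monomials that avoid $\phi(V\setminus\{r\})$.
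\end{enumerate}
\end{lemma}
\begin{proof}
For $U\subseteq V\setminus R$, let $g_{\phi,U}$ collect the monomials of $g_\phi$ that, among the vertices of $\phi(V\setminus R)$, avoid exactly $\phi(U)$. A monomial has boundedly many vertices, so it occurs in $g_{\phi,U}$ for $O(n^{|U|})$ maps $\phi$. Applying Cauchy--Schwarz to each coefficient,
\begin{equation}\label{eq:sum}
\Big\|\sum_\phi g_{\phi,U}\Big\|_2^2\lesssim n^{|U|+|V|-|R|}\max_\phi\|g_{\phi,U}\|_2^2.
\end{equation}

Fix $\phi$, identify $V$ with $\phi(V)$, and expand each $\Delta_e$ as above. By \eqref{eq:influence} and hypercontractivity, the term indexed by $(S_e)_{e\in J}$ has norm $O(n^{-\sigma/2})$, where $\sigma=\sum_{e\in J}(|S_e|-1)$. It contributes to $g_{\phi,U}$ only if
\begin{equation}\label{eq:cover}
\text{every edge of $F$ that meets $U$ lies inside some $S_e$.}
\end{equation}
Indeed, such an edge either belongs to $J$ or must be cancelled by a monomial of some $\Delta_e^{S_e}$.

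Let $\Gamma$ be the bipartite graph on $V\sqcup J$ that joins each $e\in J$ to the elements of $S_e$. It has $\sigma+|J|$ edges, and hence at least $|V|-\sigma$ components. From any vertex of $U$, follow a path of $F$ toward $R$ until it leaves $U$. By \eqref{eq:cover}, this shows that every component of $\Gamma$ meets $V\setminus U$. So $\sigma\ge|U|$, and \eqref{eq:sum} gives part 1.

For part 2 it suffices to show that $\sigma=|U|$ forces $U=V\setminus\{r\}$ and $|J|=1$. If $\sigma=|U|$, then $\Gamma$ is a forest with exactly one vertex of $V\setminus U$ in each component. Take a component meeting $J$. Let $C$ be its intersection with $V$, and let $w$ be the vertex of $C$ outside $U$. The set $C\setminus\{w\}$ is nonempty, and by \eqref{eq:cover} all its neighbors in $F$ lie in $C$. Since $F-w$ is connected, $C=V$. Thus $w=r$, $U=V\setminus\{r\}$, and $\Gamma$ is a tree.

If $|J|\ge2$, some $u\in V$ has degree at least two in $\Gamma$. Then $\Gamma-u$ has at least two components, each meeting $V$. Every edge of $F$ lies inside some $S_e$, so $F-u$ is disconnected. This is impossible for a motif.
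\end{proof}

\subsection{Realizing a Motif Model}

\begin{proposition}\label{prop:realize}
Fix $D,k$ and $M>0$. Let $\mathcal Q$ be the set of motif models on the uniform space $[k]$ with all values in $[-M,M]$. For large $n$ there is a continuous map $\eta_n:\mathcal Q\to\R^{\CD}$ such that, uniformly in $\tau\in\mathcal Q$:
\begin{enumerate}
\item $\Lambda(\eta_n(\tau))=t(\tau)+O(n^{-1/5})$;
\item some $n$-vertex graph $G$ has $(z_H(G))_{H\in\CD}=\sqrt n\,\eta_n(\tau)+O(n^{-1/5})$.
\end{enumerate}
\end{proposition}

\begin{proof}
For a coloring $\kappa:V(F)\to[k]$, a superscript $\kappa$ on a count restricts it to maps with $\chi\circ\phi=\kappa$.

\paragraph{Step 1: The perturbation.}
Let $b$ range over copies in the complete graph on $[n]$ of motifs in $\CD$. Let $\tau(b)$ be the value of the corresponding tensor at the colors of $b$. For $i\in V(b)$, let $\mathcal O(b,i)$ be the orbit of $b$ under color-preserving permutations fixing $i$. It has size $\Theta(n^{\nv(b)-1})$. Define
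\[
\Xi=\sum_b\frac{\tau(b)\,A_b}{\nee(b)\,n^{(\nv(b)-1)/2}}-\sum_{\{b,b'\}}\frac{A_bA_{b'}}{\nee(b)\,|\mathcal O(b,i)|},\qquad
\Delta_e=\frac{\partial\Xi}{\partial A_e}.
\]
The second sum is over unordered pairs that share exactly one vertex $i$ and satisfy $b'\in\mathcal O(b,i)$. The first sum plants the model, and the second removes the noise.

The displayed monomials are distinct. One on $j$ vertices has coefficient $O(n^{-(j-1)/2})$, and $O(n^{j-2})$ of them contain $e$. Hence $\|\Delta_e\|_2\lesssim n^{-1/2}$, and $\Delta$ is a perturbation.

\paragraph{Step 2: Its effect on motifs.}
Fix a motif $B\in\CD$ on $v$ vertices, a root $r$, a coloring $\kappa$, and a vertex $i$ of color $\kappa(r)$. Put $X_i(\cdot)=n^{-(v-1)/2}\SC_B^\kappa(i;\cdot)$ and $\theta=k^{1-v}\tau_B(\kappa)$. We claim that
\begin{equation}\label{eq:hit}
\|X_i(A+\Delta)-\theta\|_2\lesssim n^{-1/2}.
\end{equation}
The images of the maps $\phi$ counted by $X_i$ form one orbit $\mathcal O$, and each image arises equally often. Let $b=\phi(B)$ and $e\in b$. The monomials of $A_{b\setminus e}\Delta_e$ are $A_{b\triangle h}$, where $h\ni e$ is a monomial of $\Xi$. Such a monomial avoids $V(b)\setminus\{i\}$ exactly when $h\supseteq b$ and $h\setminus b$ avoids $V(b)\setminus\{i\}$. Then either $h=b$, or $i$ is a cut vertex of $h$ and $h=b\cup b'$ with $b'\in\mathcal O$. Therefore
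\[
\sum_{e\in b}\mathsf P_\phi[A_{b\setminus e}\Delta_e]=\frac{\tau_B(\kappa)}{n^{(v-1)/2}}-\frac1{|\mathcal O|}\sum_{b'\in\mathcal O:\ V(b)\cap V(b')=\{i\}}A_{b'}.
\]
There are $(n/k)^{v-1}(1+O(1/n))$ maps $\phi$. Each $b'$ appears for the same $1-O(1/n)$ fraction of them. Summing over $\phi$ and normalizing gives $\theta+O(1/n)-(1-O(1/n))X_i(A)$. Now expand $X_i(A+\Delta)$ according to the set $J$ of edges that carry $\Delta$. The term $J=\emptyset$ is $X_i(A)$, which has norm $O(1)$. Lemma~\ref{lem:response}(2) handles the other terms and proves \eqref{eq:hit}.

\paragraph{Step 3: Fixing $A$.}
The perturbation is affine in $\tau$. So all quantities above are polynomials of bounded degree in $\tau$. The supremum over $\mathcal Q$ of the absolute value of such a polynomial is at most a constant times its maximum on a fixed finite subset of $\mathcal Q$. Hence our $L^2$ bounds remain valid with $\sup_\tau$ inside the norm.

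Let $\delta=n^{-2/5}$. By \eqref{eq:hyper} with $p=30$ and a union bound, $\sup_{e,\tau}|\Delta_e|\le\delta$ with high probability. On this event, $\bar A=(A+\Delta)/(1+\delta)$ satisfies
\begin{equation}\label{eq:A1}
0\le1-\bar A_e^2\le4\delta.
\end{equation}
By Lemma~\ref{lem:response}(1), \eqref{eq:hit} and Markov's inequality, we can fix one $A$ such that, for every $\tau\in\mathcal Q$, we have \eqref{eq:A1} and
\begin{align}
\sum_{\bi:R\hookrightarrow[n]}\SC_F^\kappa(\bi;\bar A)^2&\lesssim n^{\nv(F)},\label{eq:A2}\\
\frac1n\sum_{i:\ \chi(i)=\kappa(r)}(X_i(\bar A)-\theta)^2&\lesssim\delta^2.\label{eq:A3}
\end{align}
Here \eqref{eq:A2} holds for all colored $F$ with at most $2D+1$ vertices and all $R$ meeting every component, and \eqref{eq:A3} holds for all $B,r,\kappa$. Taking one root per component in \eqref{eq:A2}, Cauchy--Schwarz gives
\begin{equation}\label{eq:A4}
|\SC_F^\kappa(\bar A)|\lesssim n^{(\nv(F)+\nc(F))/2}.
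\end{equation}
Define $\eta_n(\tau)_H=n^{-(\nv(H)+1)/2}\SC_H(\bar A)$. This map is continuous and uniformly bounded.

\paragraph{Step 4: Rounding.}
Fix $\tau$. Let $G$ have independent edge signs with means $\bar A_e$. From now on, expectations are over $G$. A multilinear polynomial $f$ has mean $f(\bar A)$ and variance
\[
\sum_{J\ne\emptyset}(\partial_Jf(\bar A))^2\prod_{e\in J}(1-\bar A_e^2)\le4\delta\sum_{J\ne\emptyset}(\partial_Jf(\bar A))^2.
\]
Take $f=\SC_F^\kappa(\bi;\cdot)$ with $F\in\CD$ and at most one root. Then $\partial_Jf$ is a sum of boundedly many rooted counts $\SC^\kappa_{F-J_0}(\bj;\cdot)$. Here $J_0\subseteq E(F)$, and $\bj$ extends $\bi$ to the endpoints of $J_0$ and maps $J_0$ onto $J$. These endpoints meet every component of $F-J_0$, and the pair $(J_0,\bj)$ determines $(J,\bi)$. So \eqref{eq:A2} gives $\sum_\bi\mathrm{Var}\,\SC_F^\kappa(\bi;G)\lesssim\delta n^{\nv(F)}$. Using this with no root, and with one root together with \eqref{eq:A3}, we get
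\begin{equation}\label{eq:round}
\E\big(z_H(G)-\sqrt n\,\eta_n(\tau)_H\big)^2\lesssim\delta,\qquad
\E\,\frac1n\sum_{i:\ \chi(i)=\kappa(r)}(X_i(G)-\theta)^2\lesssim\delta.
\end{equation}

\paragraph{Step 5: Removing one motif at a time.}
Identity \eqref{eq:m} holds for $m_H^\kappa$ if we keep only partitions with monochromatic classes. By \eqref{eq:adm} and \eqref{eq:A4}, $|\E m_H^\kappa(G)|\lesssim1$ for all connected $H$ with at most $2D$ edges. We claim that for connected $H$ with at most $D$ edges,
\begin{equation}\label{eq:peel}
\E\Big|m_H^\kappa(G)-k^{-\nv(H)}\prod_{B\text{ a motif of }H}\tau_B(\kappa|_{V(B)})\Big|\lesssim\sqrt\delta.
\end{equation}
This is clear for a single vertex. Otherwise write $H=H'\cup B$, where $H'$ is connected and meets the motif $B$ only in a vertex $r$. Then $m_H^\kappa=\frac1n\sum_iY_iX_i(G)$, where $i$ has color $\kappa(r)$ and $Y_i$ is the colored density of $H'$ in $\tau^G$ with $r$ mapped to $i$. We have $\frac1n\sum_iY_i=m_{H'}^\kappa$. Also $\frac1n\sum_iY_i^2$ is a colored density of two copies of $H'$ glued at $r$, so its mean is $O(1)$. By \eqref{eq:round} and Cauchy--Schwarz, $\E|m_H^\kappa-\theta\, m_{H'}^\kappa|\lesssim\sqrt\delta$. Induction proves \eqref{eq:peel}.

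Sum \eqref{eq:peel} over $\kappa$ and combine it with \eqref{eq:round}. Some outcome $G$ satisfies both $m(G)=t(\tau)+O(\sqrt\delta)$ and $z(G)=\sqrt n\,\eta_n(\tau)+O(\sqrt\delta)$. The second statement is part 2. It also shows that $y(G)$ is bounded and within $O(n^{-1/2})$ of $\eta_n(\tau)$. Lemma~\ref{lem:expand}(2) now gives $\Lambda(\eta_n(\tau))=m(G)+O(n^{-1/2})$, which proves part 1.
\end{proof}

\subsection{The Limit Region}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:L}, Lemma~\ref{lem:interior} and Proposition~\ref{prop:model}, $\TD$ is the closure of the set of all $t(\tau)$. If $y(G_j)\to a$, then $m(G_j)\in\TD$, and $m(G_j)\to\Lambda(a)$ by Lemma~\ref{lem:expand}(2). Thus $\YD\subseteq\Lambda^{-1}(\TD)$.

Conversely, let $t^0$ be an interior point of $\TD$. Choose a simplex with strictly positive vertices $t^j=t(\tau^j)$ whose interior contains the closed ball $\mathcal B$ of some radius $2\epsilon$ around $t^0$. For $t\in\mathcal B$ with barycentric coordinates $p_j$, form a motif model on $[0,1]$ as follows. Split $[0,1]$ into intervals of lengths $p_j$, and subdivide the $j$th according to the label probabilities of $\tau^j$. Use the tensor $p_j^{1-\nv(B)}\tau_B^j$ when all arguments lie in the $j$th interval, and $0$ when they lie in different intervals. The density of a connected graph $H$ is
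\[
\sum_jp_j^{\nv(H)}p_j^{1-\nv(H)}t^j_H=t_H.
\]
These tensors are bounded uniformly over $\mathcal B$ and have boundedly many steps. Average them over the grid of $k$ equal intervals. This gives models $\tau^{(t)}$ on $[k]$ that depend continuously on $t$. The averaging changes values only on a set of measure $O(1/k)$. Fix $k$ so large that $|t(\tau^{(t)})-t|\le\epsilon/2$ on $\mathcal B$.

By Proposition~\ref{prop:realize}(1), for large $n$ the continuous map $g_n(t)=\Lambda(\eta_n(\tau^{(t)}))$ satisfies $|g_n(t)-t|\le\epsilon$ on $\mathcal B$. Suppose $|\Lambda(a)-t^0|\le\epsilon$. Then $t\mapsto\Lambda(a)+t-g_n(t)$ maps $\mathcal B$ to itself, and Brouwer's theorem gives $t$ with $g_n(t)=\Lambda(a)$. Hence $\eta_n(\tau^{(t)})=a$ exactly. Proposition~\ref{prop:realize}(2) supplies a graph with $z(G)=a\sqrt n+O(n^{-1/5})$.

This estimate is uniform near $\Lambda^{-1}(t^0)$, and hence on compact subsets of the interior of $\Lambda^{-1}(\TD)$. That interior is dense in $\Lambda^{-1}(\TD)$ and $\YD$ is closed. This proves parts 1 and 3. Part 2 follows from Lemma~\ref{lem:interior}.
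\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For part 1, take $\mathcal K$ to be a small cube around the origin. For part 2, use the model with one label and $\tau_B=a_B$, and recall that $\Lambda_B(y)=y_B$. For part 3, the property in question says that $f\ge0$ on $\Lambda^{-1}(\TD)$. This is an explicit first-order sentence about the reals, so it is decidable by Tarski's theorem \cite{Ta}.
\end{proof}

\subsection{The Equivalence Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
\textbf{P1 implies P4.} Lemma~\ref{lem:expand}(1) with $\rho=n^{o(1)}$ gives $|\SC_K|\le n^{(\nv(K)+\nc(K))/2+o(1)}$ for every fixed $K$. Write $\mathsf M=\mathsf M_{F,U,W}$ and $s=s(F,U,W)$. The trace of $(\mathsf M\mathsf M^\top)^k$ is a sum over cyclic sequences of $2k$ labeled copies of $F$, in which consecutive copies agree alternately on $W$ and on $U$. Group the terms by which vertices coincide. The trace becomes a sum of boundedly many counts $\SC_K$ with $K=F_1\triangle\cdots\triangle F_{2k}$.

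Build $K$ from the edgeless graph on the first copy of $U$ by adding the copies in order. Apply Lemma~\ref{lem:glue} at each step, exchanging the roles of $U$ and $W$ each time. At most $|U|$ components meet the final copy of $U$, so $\nv(K)+\nc(K)\le2|U|+2k(\nv(F)-s)$. Hence
\[
\|\mathsf M\|_{\mathrm{op}}\le n^{\frac{\nv(F)-s}2+\frac{|U|}{2k}+o(1)}\qquad\text{for every fixed }k.
\]

\textbf{P4 implies P3.} Take $U=W=R$. The matrix is diagonal, its entries are the rooted counts, and $s=|R|$.

\textbf{P3 implies P1.} Root $H$ at one vertex and sum over its $n$ images.

\textbf{P1 implies P2.} P1 gives $\Psi_{G_n}(H)\le n^{-1/2+1/(2\nv(H))+o(1)}$, and only finitely many graphs have at most $1/\epsilon$ vertices.

\textbf{P2 implies P1.} Let $a_H=\limsup_n\frac{\log|y_H(G_n)|}{(\nv(H)-1)\log n}\le\frac12$. By P2, for each $\epsilon>0$ only finitely many $H$ have $a_H>2\epsilon$. If P1 fails, then $a=\sup_Ha_H$ is positive, and so it is attained by some $H$ on $v$ vertices. For each even $k$, apply Lemma~\ref{lem:expand}(3) with $D=k\nee(H)$ and $\rho=n^{a+o(1)}$. Along a subsequence with $|y_H|=n^{a(v-1)+o(1)}$, it gives $y_{H^{(k)}}\ge n^{ak(v-1)-o(1)}$. So $a_{H^{(k)}}\ge a$ for infinitely many graphs, a contradiction.
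\end{proof}

\section{Comparison Inequalities}
\subsection{Approximate Maximizers}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
Suppose $\lambda\ge1$ and $|z_C|\le\lambda^{\nv(C)}$ for all $C\in\CD$. We first show that
\begin{equation}\label{eq:z}
z_K=\prod_{C\text{ a component of }K}z_C+O(\lambda^{\nv(K)-1}).
\end{equation}
In \eqref{eq:product}, suppose that $K'$ identifies $j\ge1$ pairs of vertices, of which $l\le j$ become isolated. Deleting them leaves a graph $K''$ on $\nv(K)-j-l$ vertices. Then $|\SC_{K'}|\le n^l|\SC_{K''}|\le n^{\nv(K)/2}|z_{K''}|$, where $z_\emptyset=1$. Induction on $\nv(K)$ gives \eqref{eq:z}.

1. With the least allowed $\lambda$, \eqref{eq:z} gives $\Psi_G(K)\lesssim\max\{n^{-1/2},\max_{C\in\CD}\Psi_G(C)\}$. The identity
\[
\SC_{K_2}^2=\SC_{2K_2}+4\,\SC_{\mathsf{Star}_2}+2n(n-1)
\]
shows that one of $K_2$, $\mathsf{Star}_2$ and $2K_2$ has $\Psi_G\gtrsim n^{-1/2}$.

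2. Corollary~\ref{cor:main}(1) gives graphs with $z_H=\epsilon\sqrt n+o(1)$ and $z_C=o(1)$ for all other $C\in\CD$. Take $\lambda=z_H^{1/\nv(H)}\to\infty$. If $K$ has a component other than $H$, then \eqref{eq:z} gives $|z_K|\lesssim\lambda^{\nv(K)-1}$, so $\Psi_{G_n}(K)=o(\lambda/\sqrt n)$.

3. Let $\psi\le1$ be the maximum in the statement, and put $v=\nv(H)$ and $\lambda=\psi\sqrt n\ge1$. For $C\ne H$ we have $|y_C|\le\psi\lambda^{\nv(C)-1}\le\lambda^{\nv(C)-1}$. Let $\rho=|y_H|^{1/(v-1)}$. If $\rho\ge\lambda$, then Lemma~\ref{lem:expand}(3) gives
\[
\lambda^{2v-2}\ge y_{H^{(2)}}\ge\rho^{2v-2}-O(\rho^{2v-3}).
\]
So $\rho\lesssim\lambda$ in all cases, and $|\Phi_G(H)|\asymp(\rho/\sqrt n)^{v-1}\lesssim\psi^{v-1}$.
\end{proof}

\subsection{The Sharp Threshold for a Motif}

\begin{lemma}\label{lem:tight}
If $F$ is a motif, equality holds in \eqref{eq:glue} exactly when $F$ shares one vertex with $K$ or is a motif of $K$.
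\end{lemma}
\begin{proof}
Let $S=V(K)\cap V(F)$. The graphs $K$ and $K'$ have the same components avoiding $S$. So equality means that $S$ lies in one component of $K$ and meets $|S|$ components of $K'$. This holds in both stated cases. Conversely, suppose it holds with $|S|\ge2$. A component of $F-S$ would have two neighbors in $S$ and would join them in $K'$. Hence $S=V(F)$. Every edge of $F$ must then belong to $K$, and deleting these edges separates the vertices of $F$ from each other. So $F$ is a motif of $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $D=2\nee(B)$. Let $y^a\in\R^{\CD}$ have coordinate $a$ at $B$ and zeros elsewhere. Write $L^a=L_{\Lambda(y^a)}$. Let $x_1,\dots,x_\ell$ be the variables of the distinct rootings of $B$, and let $g_j$ be the number of automorphisms fixing the $j$th root. By the orbit--stabilizer theorem, $\sum_j1/g_j=\nv(B)/|\Aut(B)|$.

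Let $w$ be a monomial in the other variables of degree at most $\nee(B)$. Its graph has no motif isomorphic to $B$. By Lemma~\ref{lem:tight}, each step in building the odd graph of a tight partition attaches or deletes a copy of the motif being added. Adding $B$ last, we find that in degree at most $D$,
\begin{equation}\label{eq:moments}
L^a(w)=L^0(w),\qquad L^a(x_jw)=a\,L^0(w),\qquad L^a(x_jx_l)=g_j\mathbf 1[j=l].
\end{equation}
The $x_j$ thus have means $a$ and covariance matrix $\Sigma=\mathrm{diag}(g_j)-a^2\mathbf 1\mathbf 1^\top$. If $y^a\in\YD$, then $\Sigma\succeq0$, which means $a^2\le|\Aut(B)|/\nv(B)$.

Suppose instead that $a^2<|\Aut(B)|/\nv(B)$, and let $\xi$ be a Gaussian vector with these means and covariance $\Sigma\succ0$. Let $q\in\PD$ be nonzero and non-negative. A variable of degree above $D/2$ could appear in $q$ only linearly, so it does not appear. By \eqref{eq:moments}, $L^a(q)=L^0(\E_\xi\,q(\xi,\cdot))$. This is positive by Lemma~\ref{lem:interior}. So $y^a$ is interior to $\YD$.

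The graphs in the statement have bounded $y_B$ by Theorem~\ref{thm:max}(3). Their limit points therefore have the form $y^a\in\YD$. Together with Theorem~\ref{thm:main}(3), this shows that the extreme values of $z_B$ are $\pm(1+o(1))\sqrt{n|\Aut(B)|/\nv(B)}$. Divide by the null standard deviation $(1+o(1))\sqrt{|\Aut(B)|}$.
\end{proof}

\section{Future Directions}

\paragraph{1. The next scale.}
Motif counts are unconstrained among themselves at $\sqrt n$ standard deviations. At $n$ standard deviations, inequalities rooted at two vertices enter, and so do algebraic examples such as Paley graphs. Is there a decidable description of the limits at that scale?

\paragraph{2. Beyond constant size and density $1/2$.}
We have not tracked the dependence on $D$, and our expansions use $A_e^2=1$. It is natural to ask for $D$ of order $\log n$, and for sparse null distributions.

\paragraph{3. Explicit graphs.}
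Which simple algebraic constructions satisfy P1? By Theorem~\ref{thm:equiv}, they would inherit all the graph matrix bounds of P4.

\appendix
\section{Library of Examples}

\begin{example}[Edges and Wedges]
The non-negative members of $\mathcal P_2$ are the non-negative quadratics in the edge variable. Hence $\mathcal Y_2=\{y:\ y_{\mathsf{Star}_2}\ge y_{K_2}^2-1\}$. Regular graphs lie on the boundary.
\end{example}

\begin{example}[An Optimal Spectrum Is Not Enough]
The sign matrix of a Paley graph, with zero diagonal, satisfies $A^2=nI-\mathbf 1\mathbf 1^\top$. So its signed 4-cycle count is $\mathrm{tr}(A^4)-n(n-1)(2n-3)=-n(n-1)(n-3)$. This is $\Theta(n)$ standard deviations below zero, and P1 fails.
\end{example}

\begin{example}[No Finite List Implies P1]
Fix $D$. Take independent edge signs, with mean $\mu=n^{-1/2+1/(4D)}$ on the pairs containing vertex $1$ and mean $0$ elsewhere. With high probability the rooted edge count at $1$ has order $n^{1/2+1/(4D)}$, so P3 fails.

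Now let $H\in\CD$ have $v$ vertices. Two copies of $H$ contribute to $\E\,\SC_H^2$ only if their symmetric difference is a star centered at $1$ with $j\le2D$ edges, and then they contribute $\mu^j$. There are $O(n^v)$ pairs with $j=0$. For $j\ge1$ there are $O(n^{(2v-1+j)/2})$ pairs, since every vertex outside the star is shared. Thus $\E z_H^2=O(1)$ for all $H\in\CD$. No finite list of signed counts can therefore replace P1 in Theorem~\ref{thm:equiv}.
\end{example}

\end{document}
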